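# Stepwise versus Joint Variational Inference with Vine Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vine copula approximation of a posterior can be fitted tree by tree or all at once. We compare the two when the posterior is neither Gaussian nor a member of the variational family. The posterior is strongly log-concave and log-smooth, and the family consists of all truncated simplified D-vines. We prove that the stepwise forward Kullback–Leibler (KL) fit has an ELBO gap within a dimension-free factor of the smallest gap that joint optimization can reach. Up to such a factor, both gaps equal the sum of two explicit terms, one for truncation and one for the simplifying assumption.

For the forward KL itself, and for every Rényi divergence of order below one, this comparison fails. In dimension $d$, joint fitting reduces the cost of the simplifying assumption, which can be of order $d$, to $O(\log d)$. This gain can be spurious. We give a posterior for which the stepwise fit has exact bivariate marginals, while every near-optimal joint fit has bivariate marginals that are asymptotically singular to the true ones.

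## 1 Introduction

Vine copulas build a multivariate density from univariate marginals and a sequence of trees of bivariate copulas. Griesbauer et al. (2026) proposed to fit them in variational inference (VI) one tree at a time, freezing each tree before adding the next. For a Gaussian posterior they proved that forward KL steps recover the posterior, whereas backward KL steps in general do not. This led them to a Rényi objective of small order, as a substitute for the forward KL.

Exact recovery requires the posterior to belong to the variational family, and it usually does not. The vine is truncated. Its pair copulas are also *simplified*: they may not depend on the values of the conditioning variables. Each tree is then fitted to copula data distorted by the earlier trees, and a joint fit could adjust those trees to compensate. The basic question is how much is lost by freezing them.

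We answer this for nonparametric D-vines and well-conditioned log-concave posteriors. Measured by the evidence lower bound (ELBO), freezing loses at most a factor that does not depend on the dimension. Measured by any Rényi divergence of order below one, it can lose a factor of order $d/\log d$. In the second case, however, the joint optimum can be a much worse description of the posterior than the stepwise fit.

**Related Work.** Tran et al. (2015) introduced vines into VI and optimize all trees together under the ELBO. Hobæk Haff et al. (2010) studied the simplifying assumption as an approximation. Spanhel and Kurz (2019) identified the stepwise forward KL fit as the *partial vine copula*, and showed that it need not minimize the forward KL among simplified vines. Mroz et al. (2021) showed that this fit is discontinuous in the uniform metric, and that simplified copulas in dimension three are nowhere dense in total variation. These results do not compare the sizes of the stepwise and the optimal error.

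For strongly log-concave targets, Lacker et al. (2024) bound the mean-field ELBO gap from above by mixed derivatives of the log-density. Sheng et al. (2025) extend this to star-structured families. Our bounds are two-sided, and concern a family that is not defined by conditional independence alone. The proofs use the transport representation of relative entropy (Talagrand, 1996; Bogachev et al., 2005). Our coordinatewise use of it follows an idea of Ascolani et al. (2024).

**Contributions.**

- We determine the best ELBO gap of a truncated simplified D-vine up to a dimension-free factor, and show that the stepwise fit attains it up to such a factor (Theorems 3.1 and 3.2).
- We show that under joint forward KL fitting the simplifying assumption costs only $O(\log d)$ in total, with a corresponding bound for Rényi orders below one (Theorem 3.4).
- We show that near-optimal joint fits for these objectives can be forced to get bivariate marginals entirely wrong (Theorem 4.1).

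## 2 Background

### 2.1 Variational Inference and the Rényi Divergence

Let $p$ be the posterior density of $Z\in\mathbb R^d$. The gap between the log evidence and the ELBO of $q$ is the backward divergence $KL(q\|p)$. We normalize the Rényi divergence of order $\alpha\in(0,1)$ as

$$\mathcal D_\alpha(q)=\frac{R_\alpha(q\|p)}{\alpha}=-\frac{1}{\alpha(1-\alpha)}\log\int q^\alpha p^{1-\alpha},$$

and set $\mathcal D_0(q)=KL(p\|q)$ and $\mathcal D_1(q)=KL(q\|p)$. Jensen's inequality gives

$$\mathcal D_\alpha(q)\le\min\Big\{\frac{KL(p\|q)}{1-\alpha},\ \frac{KL(q\|p)}{\alpha}\Big\}.\tag{1}$$

### 2.2 Vine Copulas

Tree $t$ of the D-vine has the edges $(a,b)$ with $b-a=t$. The conditioning set of $(a,b)$ is $D=\{a+1,\dots,b-1\}$. For $1\le\tau\le d-1$, let $\mathcal S_\tau$ be the family of densities

$$q(z)=\prod_j q_j(z_j)\prod_{1\le b-a\le\tau}c_{ab}\big(Q_{a|D}(z_a|z_D),\,Q_{b|D}(z_b|z_D)\big).$$

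The $q_j$ are arbitrary positive densities, and the $c_{ab}$ are arbitrary positive copula densities. The conditional distribution functions obey

$$Q_{a|D\cup b}=\int_0^{Q_{a|D}}c_{ab}(u,Q_{b|D})\,du,\qquad Q_{b|D\cup a}=\int_0^{Q_{b|D}}c_{ab}(Q_{a|D},v)\,dv.\tag{2}$$

We use three standard properties (Czado, 2019). The marginal of $q$ on an interval of indices is the corresponding sub-vine. The copula of $(Z_a,Z_b)$ given $Z_D=z$ is $c_{ab}$ for every $z$. Finally, $q$ is a Markov chain of order $\tau$, in both directions.

### 2.3 Log-concave Posteriors

Fix $\kappa\ge1$. Let $\mathcal C$ be the class of densities $e^{-V}$, in any dimension, with $I\preceq\nabla^2V\preceq\kappa I$ in the sense of convex functions.

The quantities in our theorems are unchanged by smooth increasing transformations of the individual coordinates. The assumption $p\in\mathcal C$ therefore restricts only the copula of $p$. For a suitable $\kappa$, it covers every nondegenerate Gaussian copula, and logistic regression with a Gaussian prior.

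## 3 Stepwise and Joint Variational Inference with Vine Copulas

The *stepwise fit* $g\in\mathcal S_\tau$ minimizes the forward KL first over the marginals and then over one tree at a time. Its marginals are those of $p$. Let $G_{a|D}$ and $G_{b|D}$ be the conditional distribution functions given by the trees already fitted. The next pair copula $\hat c_{ab}$ is the density of

$$\big(G_{a|D}(Z_a|Z_D),\,G_{b|D}(Z_b|Z_D)\big),\qquad Z\sim p.$$

By (2) and induction, this density is positive and has uniform margins. It maximizes the expected log-density of the pair, so it solves the step. This is the partial vine of Spanhel and Kurz (2019). For Gaussian $p$ it is the fit in Theorem 3.1 of Griesbauer et al. (2026).

**Two sources of error.** Let $c_{ab|z}$ be the copula of $(Z_a,Z_b)$ given $Z_D=z$ under $p$. With $Z,Z'$ independent draws from $p$, define

$$I_\tau=\sum_{b-a>\tau}I(Z_a;Z_b\mid Z_D),\qquad N_\tau=\sum_{2\le b-a\le\tau}N_{ab},\qquad N_{ab}=E\,KL\big(c_{ab|Z_D}\,\big\|\,c_{ab|Z'_D}\big).$$

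Thus $I_\tau$ is the mutual information in the discarded trees, and $N_\tau$ measures how much the retained pair copulas vary with their conditioning values.

Below, $C=(2\kappa)^{c\tau}$ for a sufficiently large absolute constant $c$. It does not depend on $d$.

**Theorem 3.1.** *If $p\in\mathcal C$, then $\mathcal D_\alpha(g)\le C\,(I_\tau+N_\tau)$ for every $\alpha\in[0,1]$.*

Under the ELBO, no choice of marginals and pair copulas avoids either term.

**Theorem 3.2.** *Let $p\in\mathcal C$. Every simplified D-vine $q\in\mathcal S_{d-1}$ satisfies $N_\tau\le C\,KL(q\|p)$. Every $q\in\mathcal S_\tau$ satisfies $I_\tau+N_\tau\le C\,KL(q\|p)$. Consequently,*

$$KL(g\|p)\le C^2\inf_{q\in\mathcal S_\tau}KL(q\|p).$$

The competitors $q$ need not be smooth or log-concave. Nor do we need to control the regularity of the fitted pair copulas. In the proofs, they are compared with true conditional copulas of $p$, and only those have to be regular.

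**When to stop adding trees.** The two theorems give a sufficient condition for stopping, at the population level.

**Corollary 3.3.** *If $p\in\mathcal C$ and $I_\tau\le N_\tau$, then the stepwise fit with $\tau$ trees satisfies $KL(g\|p)\le2C^2\,KL(q\|p)$ for every untruncated simplified D-vine $q$.*

Indeed, $KL(g\|p)\le 2CN_\tau\le 2C^2KL(q\|p)$.

**Joint fitting with $\alpha<1$.** One might expect Theorem 3.2 to hold for the forward KL too, since each step minimizes it. Instead, the term $N_\tau$ almost disappears from the joint optimum.

**Theorem 3.4.** *If $p\in\mathcal C$ and $\tau\ge2$, then*

$$I_\tau\le\inf_{q\in\mathcal S_\tau}KL(p\|q)\le I_\tau+2\tau^2\log(2\kappa d).$$

*Hence, for $0\le\alpha<1$,*

$$\inf_{q\in\mathcal S_\tau}\mathcal D_\alpha(q)\le\frac{I_\tau+2\tau^2\log(2\kappa d)}{1-\alpha}.$$

The construction passes the conditioning values to a pair copula through its arguments. The lower trees send the posterior's typical values of $Q_{a|D}$ and $Q_{b|D}$ into a short interval whose position encodes a discretization of $z_D$. A single pair copula can then hold a different conditional copula on each of many small squares.

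Under $q$, the chain starts in these squares with small probability. Once it does, the last tree keeps it there with probability bounded away from zero. The forward KL therefore pays for the small probability only once.

Theorems 3.1 and 3.2 are proved in Appendix C, and Theorem 3.4 in Appendix D.

## 4 Examples

**Independent triples.** The vine built for Theorem 3.4 places most of its mass where the posterior has almost none. We now show that this can be true of every good joint fit.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $s=2\Phi-1$. For fixed $0<\eta\le1/10$, put

$$\pi(x,z,y)=\varphi(x)\varphi(z)\varphi(y)\big(1+\eta\,s(x)s(z)s(y)\big),\qquad p=\pi^{\otimes n},\qquad d=3n.$$

The copula of $\pi$ is the classical trivariate Farlie–Gumbel–Morgenstern copula. Since $|s|\le1$, $|s'|\le0.8$ and $|s''|\le0.5$, the Hessian of $\log(1+\eta\,s(x)s(z)s(y))$ has norm below $1/3$. After rescaling, $p\in\mathcal C$ with $\kappa=2$.

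All pairs of coordinates are independent under $p$, so the stepwise fit is $g=\varphi^{\otimes d}$. Every bivariate marginal of $g$ is exact. By additivity, $\mathcal D_\alpha(g)$ is a positive multiple of $d$. By Theorem 3.4, the infimum over $\mathcal S_2$ is $O(\log d)$ when $\alpha<1$. Thus $\alpha=1$ is the only order in $[0,1]$ for which the stepwise fit is optimal up to a dimension-free factor.

**Theorem 4.1.** *Fix $\alpha\in[0,1)$ and let $p=\pi^{\otimes n}$. Let $q^{(n)}\in\mathcal S_2$ satisfy $\mathcal D_\alpha(q^{(n)})=o(n)$, as does every sequence within $o(n)$ of the joint optimum. Then the total variation distances of the bivariate marginals satisfy*

$$\frac1n\sum_{i=1}^n TV\big(q^{(n)}_{\{3i-2,\,3i-1\}},\ p_{\{3i-2,\,3i-1\}}\big)\longrightarrow1.$$

This holds however weak the dependence $\eta$ is. For $\alpha=0$, the objective is the population version of joint maximum likelihood for simplified vines. The proof is in Appendix E.

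**Needle example.** The constant in Theorem 3.2 must depend on $\kappa$. Let $p$ be Gaussian, with correlation $r$ between $Z_1$ and $Z_{\tau+2}$ and no other correlation. Then $g$ is the product of the marginals, and

$$KL(g\|p)=\frac{r^2}{1-r^2}+\frac12\log(1-r^2).$$

The mean-field ELBO optimum has gap $-\frac12\log(1-r^2)$. The ratio of the two diverges as $r\to1$.

## 5 Conclusion

For well-conditioned log-concave posteriors, stepwise forward KL fitting of a simplified D-vine is optimal for the ELBO up to a dimension-free factor. For objectives of order $\alpha<1$, joint fitting can reach far smaller values, but doing so can destroy marginals that the stepwise fit gets right. Freezing the earlier trees thus has a statistical justification as well as a computational one.

**Future Work.** Our results concern exact optimization over unrestricted pair copulas. They do not cover steps taken with $\alpha>0$ or with a finite-sample bound. Theorems 3.4 and 4.1 make no claim about fixed parametric copula families. We do not know whether $C$ must grow exponentially in $\tau$.

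## Appendix A. Notation and KL Inequalities

All densities are positive almost everywhere. We write $\mu_F$ for a marginal, and $c_\mu$ for the copula of a bivariate $\mu$. The notation $A\lesssim B$ means $A\le(2\kappa)^cB$ with $c$ absolute. Put $\phi(a)=a-1-\log a$ and $m(a)=\min\{1,|\log a|\}$.

We use four facts.

**(F1)** The class $\mathcal C$ is closed under conditioning and marginalization. A univariate member has variance at most 1, also after restriction to an interval. For marginals, the upper Hessian bound follows from Hölder's inequality. The lower bound and the variance bound are in Brascamp and Lieb (1976).

**(F2)** The increasing map between two univariate members of $\mathcal C$ has derivative in $[\kappa^{-1/2},\kappa^{1/2}]$ (Caffarelli, 2000).

**(F3)** If $\mu(x,y)=e^{-V(x,y)}\in\mathcal C$, then $KL(\mu(\cdot|y)\|\mu(\cdot|y'))\le\frac\kappa2|y-y'|^2$.

To see this, let $e^{-\bar V}$ be the marginal of $y$ and let $X\sim\mu(\cdot|y)$. The divergence equals $E[V(X,y')-V(X,y)]-\bar V(y')+\bar V(y)$. Now use the upper Hessian bound, the convexity of $\bar V$, and $\nabla\bar V(y)=E\nabla_yV(X,y)$.

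**(F4)** If $0\le h\le B$, then $E_\mu h\le2E_\nu h+2B\min\{KL(\mu\|\nu),KL(\nu\|\mu)\}$.

This follows from $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$, since either divergence bounds $\int(\sqrt\mu-\sqrt\nu)^2$.

Call $T$ *triangular* if $T_k$ depends only on $x_{\le k}$ and, as a function of $x_k$, is a locally absolutely continuous bijection of $\mathbb R$ with positive derivative almost everywhere. The *Rosenblatt coupling* of several densities generates them all from one uniform vector by successive conditional quantiles. Any two of the resulting vectors are related by a triangular map.

**Lemma A.1.** *Let $X\sim\mu\in\mathcal C$, let $T$ be triangular, and let $Y=T(X)\sim\rho$. Put $a_k=\partial_kT_k(X)$ and $\gamma_k=E[\phi(a_k)+\frac12(X_k-Y_k)^2]$. Then*

$$\sum_k\gamma_k\le KL(\rho\|\mu),\qquad KL(\rho_F\|\mu_F)\le\kappa\sum_{k\in F}\gamma_k\quad\text{for every index set }F.$$

In particular, $E|X-Y|^2\le2KL(\rho\|\mu)$, which is Talagrand's inequality. For standard Gaussian $\mu$ we may take $\kappa=1$, so that $KL(\rho\|\mu)=\sum_k\gamma_k$.

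*Proof.* First let $F$ contain all indices. If $E|Y|^2=\infty$, all sides are infinite, because $\mu$ has Gaussian tails. Otherwise, a change of variables gives

$$KL(\rho\|\mu)=E\Big[V(Y)-V(X)-\sum_k\log a_k\Big].$$

Integration by parts in $x_k$ gives $E[\partial_kV(X)(Y_k-X_k)]=E[a_k-1]$. The boundary terms vanish along suitable sequences, since $T_k\mu$ is integrable on almost every line. Hence

$$KL(\rho\|\mu)=\sum_kE\phi(a_k)+E\big[V(Y)-V(X)-\nabla V(X)\cdot(Y-X)\big].$$

The last bracket lies between $\frac12|X-Y|^2$ and $\frac\kappa2|X-Y|^2$.

For general $F$, condition on $X_{F^c}=w$. Then $X_F$ has a density in $\mathcal C$, and $x_F\mapsto T_F(x_F,w)$ is triangular. Apply the upper bound just proved, average over $w$, and use the joint convexity of KL. ∎

**Lemma A.2.** *For $\mu,\nu\in\mathcal C$ and any density $\rho$,*

$$KL(\mu\|\nu)\lesssim KL(\rho\|\mu)+KL(\rho\|\nu),\qquad KL(\rho\|\nu)\lesssim KL(\rho\|\mu)+KL(\mu\|\nu).$$

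*In particular, $KL(\mu\|\nu)\lesssim KL(\nu\|\mu)$.*

*Proof.* We have $m(ab)\le m(a)+m(b)$, $m(1/a)=m(a)$, and

$$m(a)^2\le3\phi(a)\ \text{ for all }a>0,\qquad\phi(b)\lesssim m(b)^2\ \text{ if }|\log b|\le1+2\log\kappa.\tag{3}$$

For $a>0$ and $b\in[\kappa^{-1/2},\kappa^{1/2}]$, it follows that $\phi(b)\lesssim\phi(a)+\phi(ab)$.

Also $\phi(ab)\lesssim\phi(a)+\phi(b)$. This follows from (3) when $|\log a|\le1$. Otherwise $\phi(ab)\le\kappa a+|\log a|+\log\kappa\lesssim\phi(a)$.

Take the Rosenblatt coupling $X'\sim\nu$, $X\sim\mu$, $Y\sim\rho$. Let $b_k$ and $a_k$ be the diagonal derivatives of $X'\mapsto X$ and $X\mapsto Y$. Those of $X'\mapsto Y$ are $a_kb_k$, and $b_k\in[\kappa^{-1/2},\kappa^{1/2}]$ by (F1) and (F2). Both claims follow from Lemma A.1, the two scalar inequalities, and the Euclidean triangle inequality. The last claim is the case $\rho=\nu$. ∎

The next lemma is a quantitative form of Sklar's decomposition.

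**Lemma A.3.** *Let $\mu\in\mathcal C$ be bivariate and let $\rho$ be any bivariate density. Put $K=KL(\rho\|\mu)$, $K_0=KL(c_\rho\|c_\mu)$ and $K_i=KL(\rho_i\|\mu_i)$. Then $K\lesssim K_0+K_1+K_2$ and $K_0\lesssim K$.*

*Proof.* We may assume $K_1,K_2<\infty$. Let $H=-\log(\mu/\mu_1\mu_2)$. Its gradient is $\kappa$-Lipschitz, and $E_\mu[\partial_iH\mid x_i]=0$.

Let $Y\sim\rho$, and obtain $X$ by sending each $Y_i$ to $\mu_i$ with the increasing map. The law $\nu$ of $X$ has $KL(\nu\|\mu)=K_0$, and $E(X_i-Y_i)^2\le2K_i$. Writing each density as its copula times its marginals gives

$$K=K_0+K_1+K_2+E[H(Y)-H(X)].\tag{4}$$

Talagrand's inequality for the conditional law given $X_i$ yields

$$E\big(E[\partial_iH(X)\mid X_i]^2\big)\le2\kappa^2K_0.$$

Since $Y_i-X_i$ is a function of $X_i$, Taylor expansion at $X$ and Cauchy–Schwarz give

$$|E[H(Y)-H(X)]|\le\sum_{i=1}^2\big(2\kappa\sqrt{K_0K_i}+\kappa K_i\big).$$

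With (4), this proves the first claim. Expanding at $Y$ gives the same bound with $K$ in place of $K_0$. Since $K_i\le K$, the second claim follows. ∎

**Lemma A.4.** *For bivariate $\mu,\nu\in\mathcal C$ and any copula density $c$,*

$$KL(c_\mu\|c_\nu)\lesssim\min\big\{1,\ KL(c\|c_\mu)+KL(c\|c_\nu)\big\}.$$

*Proof.* Translate both modes to the origin. Then $\mu\le\kappa/2\pi$, $\nu(x)\ge e^{-\kappa|x|^2/2}/2\pi$, and $E_\mu|X|^2\le E_\mu[X\cdot\nabla V(X)]=2$. Thus $KL(\mu\|\nu)\le\kappa+\log\kappa$, and Lemma A.3 gives the first bound.

For the second, condition on the first argument, which is uniform under all three copulas. Transform the second argument by the quantile function of $\nu_2$. Call the resulting conditional laws of $c_\mu$, $c_\nu$ and $c$ respectively $\sigma$, $\sigma'$ and $\rho$. It suffices to show

$$KL(\sigma\|\sigma')\lesssim K:=KL(\rho\|\sigma)+KL(\rho\|\sigma').$$

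Let $A_\sigma,A_{\sigma'},A_\rho$ be the increasing maps from these laws to the standard Gaussian. The law $\sigma'$ is in $\mathcal C$, and $\sigma$ is the image of a member of $\mathcal C$ under the increasing map from $\mu_2$ to $\nu_2$. By (F2), the derivatives of $A_\sigma$ and $A_{\sigma'}$ lie in $[1/\kappa,\kappa]$. The Gaussian case of Lemma A.1 gives

$$KL(\rho\|\sigma)=E_\rho\Big[\phi(A_\sigma'/A_\rho')+\tfrac12(A_\sigma-A_\rho)^2\Big],\tag{5}$$

and likewise for the other pairs.

Put $b=A_{\sigma'}'/A_\sigma'$. By (3) and (5), $E_\rho\,m(b)^2\le6K$. By (F4) and (3), $E_\sigma\phi(b)\lesssim K$.

Next let $\xi$ be standard Gaussian. By (5) and the derivative bounds, both $E(A_\sigma^{-1}\xi-A_\rho^{-1}\xi)^2$ and $E(A_{\sigma'}^{-1}\xi-A_\rho^{-1}\xi)^2$ are at most $2\kappa^2K$. Hence

$$E_\sigma(A_{\sigma'}-A_\sigma)^2\le\kappa^2E(A_\sigma^{-1}\xi-A_{\sigma'}^{-1}\xi)^2\lesssim K.$$

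Formula (5) for $KL(\sigma\|\sigma')$ completes the proof. ∎

## Appendix B. From Local to Global Error

Let $S_k=\{k-\tau,\dots,k-1\}\cap\{1,\dots,d\}$ and $F_k=S_k\cup\{k\}$. Write $P_k(z)=p(\cdot|z_{<k})$ and $\bar P_k(z)=p(\cdot|z_{S_k})$ for conditional laws of $Z_k$. Put $t_k=E_pKL(P_k\|\bar P_k)$. The chain rule gives $\sum_kt_k=I_\tau$.

If $q$ is Markov of order $\tau$ with kernels $\bar Q_k(z)=q(\cdot|z_{S_k})$, then $KL(p\|q)=I_\tau+\sum_kE_pKL(\bar P_k\|\bar Q_k)$. Therefore

$$I_\tau\le KL(p\|q)\le I_\tau+\sum_kKL(p_{F_k}\|q_{F_k}).\tag{6}$$

The backward analogue is harder, because errors could accumulate along the chain.

**Proposition B.1.** *Let $p\in\mathcal C$ and let $q$ be Markov of order $\tau$. Put $\ell_k=KL(q_{F_k}\|p_{F_k})$ and $\Lambda=\sum_k\ell_k$. Then*

$$I_\tau+\Lambda\lesssim\tau\,KL(q\|p),\qquad KL(q\|p)\lesssim\tau^2(I_\tau+\Lambda).$$

*Proof.* We may assume that $q$ has finite second moments, since otherwise $\Lambda=KL(q\|p)=\infty$. Take the Rosenblatt coupling $X\sim p$, $Y\sim q$. Put $e(F)=E|X_F-Y_F|^2$ and $e=E|X-Y|^2$.

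Lemma A.1, applied conditionally on the past, and the chain rule give

$$\gamma_k\le E\,KL(\bar Q_k(Y)\|P_k(X))\le\kappa\gamma_k,\qquad E\,KL(\bar Q_k(Y)\|\bar P_k(Y))\le\ell_k.$$

By (F3), $E\,KL(\bar P_k(Y)\|\bar P_k(X))\le\frac\kappa2e(S_k)$. The laws $P_k(X)$, $\bar P_k(X)$ and $\bar P_k(Y)$ are in $\mathcal C$. Lemma A.2 with $\rho=\bar Q_k(Y)$ therefore yields

$$t_k\lesssim\gamma_k+\ell_k+e(S_k),\qquad\gamma_k\lesssim t_k+\ell_k+e(S_k).\tag{7}$$

By Lemma A.1, $\sum_k\gamma_k\le KL(q\|p)$, $e\le2KL(q\|p)$ and $\Lambda\le\kappa(\tau+1)KL(q\|p)$. Summing the first inequality in (7) proves the first claim. Summing the second gives $KL(q\|p)\lesssim I_\tau+\Lambda+\tau e$. It remains to prove $e\lesssim\tau(I_\tau+\Lambda)$.

The **first step** is to interpolate between $p$ and $q$. Put

$$h_k(z)=q(z_{\le k})\,p(z_{>k}|z_{S_{k+1}}),\qquad0\le k\le d,$$

and include $X^{(k)}\sim h_k$ in the coupling. Then $X^{(k)}_{\le k}=Y_{\le k}$. The densities $h_{k-1}$ and $h_k$ have the same marginal on $z_{<k}$, and $h_{k-1}(\cdot|z_{<k})\in\mathcal C$. Conditional use of Lemma A.1 gives

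$$\Delta_k:=E|X^{(k)}-X^{(k-1)}|^2\le2\ell_k+2E_q\,KL\big(p_{>k}(\cdot|Z_{S_{k+1}})\,\|\,p_{>k}(\cdot|Z_{F_k})\big).$$

Couple $Z_{F_k}\sim q_{F_k}$ with $Z'_{F_k}\sim p_{F_k}$ at mean squared distance at most $2\ell_k$. By (F3) and Lemma A.2, the last divergence is

$$\lesssim KL\big(p_{>k}(\cdot|Z'_{F_k})\,\|\,p_{>k}(\cdot|Z'_{S_{k+1}})\big)+|Z_{F_k}-Z'_{F_k}|^2.$$

The first term has mean $I_p(Z_{k-\tau};Z_{>k}\mid Z_{S_{k+1}})$, read as zero for $k\le\tau$. These means sum to $I_\tau$ by the chain rule. Hence $\sum_k\Delta_k\lesssim I_\tau+\Lambda$.

The **second step** is to average over blocks. For an integer $L\ge1$ and $1-L\le j\le d-1$, let $B=\{j+1,\dots,j+L\}\cap\{1,\dots,d\}$ and $a=\max\{j,0\}$.

The vectors $X_B$ and $X_B^{(a)}$ are generated from $p_B(\cdot|X_{\le a})$ and $p_B(\cdot|Y_{S_{a+1}})$ with the same uniforms. Inserting $p_B(\cdot|X_{S_{a+1}})$ between them, Lemma A.1 and (F3) give

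$$E|X_B-X_B^{(a)}|^2\le4I(Z_B;Z_{\le a-\tau}\mid Z_{S_{a+1}})+2\kappa\,e(S_{a+1}).$$

This mutual information is at most $\sum_{k\in B}t_k$. Since $Y_B=X_B^{(\max B)}$, we also have $E|Y_B-X_B^{(a)}|^2\le L\sum_{k\in B}\Delta_k$. Thus

$$e(B)\le8\sum_{k\in B}t_k+4\kappa\,e(S_{a+1})+2L\sum_{k\in B}\Delta_k.$$

Sum over $j$. Each index lies in exactly $L$ blocks and in at most $\tau$ of the sets $S_{a+1}$, so

$$Le\le8LI_\tau+4\kappa\tau e+2L^2\sum_k\Delta_k.$$

With $L=\lceil8\kappa\tau\rceil$ we obtain $e\le16I_\tau+4L\sum_k\Delta_k\lesssim\tau(I_\tau+\Lambda)$. ∎

## Appendix C. The Stepwise Fit and the ELBO Optimum

For an edge $(a,b)$ with $2\le b-a\le\tau$, put $J=\{a,\dots,b\}$, $J^-=J\setminus\{b\}$ and $J^+=J\setminus\{a\}$. Let $\mu_z\in\mathcal C$ be the law of $(Z_a,Z_b)$ given $Z_D=z$ under $p$, and abbreviate its copula to $c_z$.

### C.1 Proof of Theorem 3.1

For an interval $J$ with at most $\tau+1$ indices, let $\varepsilon_J=KL(p_J\|g_J)+KL(g_J\|p_J)$. It is zero when $|J|\le2$. We show by induction on $|J|$ that it is finite and that

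$$\varepsilon_J\lesssim N_{ab}+\bar\varepsilon,\qquad\text{where }\bar\varepsilon=\varepsilon_{J^-}+\varepsilon_{J^+}.\tag{8}$$

Note that $\varepsilon_D\le\bar\varepsilon$.

The **first step** bounds the forward divergence. Let $\nu_z$ be the image of $\mu_z$ under $(G_{a|D}(\cdot|z),G_{b|D}(\cdot|z))$, so that $\hat c_{ab}=E_p\,\nu_{Z_D}$. The copula of $\nu_z$ is $c_z$. The divergences of its margins from the uniform law are $KL(p_{a|z}\|g_{a|z})$ and $KL(p_{b|z}\|g_{b|z})$.

Fix $z'$, transform both coordinates by the marginal quantile functions of $\mu_{z'}$, and apply Lemma A.3:

$$KL(\nu_z\|c_{z'})\lesssim KL(c_z\|c_{z'})+KL(p_{a|z}\|g_{a|z})+KL(p_{b|z}\|g_{b|z}).$$

Average over $z\sim p_D$, and put $f(z')=E_pKL(c_{Z_D}\|c_{z'})$. Because $\hat c_{ab}$ is the mixture of the $\nu_z$, the left side splits into two terms:

$$E_pKL(\nu_{Z_D}\|\hat c_{ab})+KL(\hat c_{ab}\|c_{z'})\lesssim f(z')+\bar\varepsilon\qquad\text{for every }z'.\tag{9}$$

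The first term equals $KL(p_J\|g_J)-KL(p_D\|g_D)$, and $E_pf=N_{ab}$. Averaging (9) over $z'\sim p_D$ gives $KL(p_J\|g_J)\lesssim N_{ab}+\bar\varepsilon$.

The **second step** bounds the backward divergence. Under $g$, the conditional copula of $(Z_a,Z_b)$ is $\hat c_{ab}$. The chain rule, Lemma A.3 and the second term of (9) give

$$KL(g_J\|p_J)\lesssim\bar\varepsilon+E_gKL(\hat c_{ab}\|c_{Z_D})\lesssim\bar\varepsilon+E_gf.$$

By Lemma A.4, $f\lesssim1$. Hence (F4) gives $E_gf\lesssim N_{ab}+\varepsilon_D$. This proves (8).

The **third step** sums over the vine. Let $\mathcal E_t$ be the sum of $\varepsilon_J$ over the edges of tree $t$. Then $\mathcal E_1=0$, and (8) gives $\mathcal E_t\lesssim N_\tau+\mathcal E_{t-1}$. Therefore $\sum_{t\le\tau}\mathcal E_t\le(2\kappa)^{c\tau}N_\tau$.

Now (6) bounds $KL(p\|g)$, and Proposition B.1 bounds $KL(g\|p)$. By (1), every $\mathcal D_\alpha(g)$ is at most twice the larger of the two. Enlarging $c$ absorbs the powers of $\tau$. ∎

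### C.2 Proof of Theorem 3.2

Let $q\in\mathcal S_{d-1}$. Let $q_z$ be its conditional law of $(Z_a,Z_b)$ given $Z_D=z$, and put $k(z)=KL(q_z\|\mu_z)$.

All the $q_z$ have the same copula $c_{ab}$. Lemma A.3 gives $KL(c_{ab}\|c_z)\lesssim k(z)$. Lemma A.4 then gives

$$KL(c_z\|c_{z'})\lesssim\min\{1,k(z)\}+\min\{1,k(z')\}.$$

Average under $p$ and use (F4):

$$N_{ab}\lesssim E_p\min\{1,k\}\lesssim E_qk+KL(q_D\|p_D)=KL(q_J\|p_J).$$

Each index lies in at most $\tau(\tau+1)$ of the intervals $J$. Lemma A.1 therefore yields $N_\tau\lesssim\tau^2KL(q\|p)$.

If $q\in\mathcal S_\tau$, Proposition B.1 also gives $I_\tau\lesssim\tau KL(q\|p)$. The final assertion follows from Theorem 3.1. ∎

## Appendix D. Joint Fitting: Proof of Theorem 3.4

The lower bound is in (6), and the Rényi bound follows from the forward bound by (1). We prove the upper bound for the forward KL.

The **first step** is to discretize. Let $M=\lceil2\kappa(\tau+1)d\rceil^2$. Let $U_j$ be the probability integral transform of $Z_j$ under $p$, and put $W_j=\lceil MU_j\rceil$. For intervals $J$ with at most $\tau+1$ indices, define

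$$r_J(z_J)=\Pr\nolimits_p(W_J=w_J)\prod_{j\in J}p_j(z_j|w_j),$$

where $w_j$ is the cell containing $z_j$. These densities are consistent. Let $r$ be the Markov chain of order $\tau$ with these marginals.

Conditioning reduces differential entropy $h$, so

$$KL(p_J\|r_J)=\sum_{j\in J}h(Z_j|W_j)-h(Z_J|W_J)\le\sum_{j\in J}I(Z_j;Z_{J\setminus j}\mid W_j).$$

Compare the law of $Z_{J\setminus j}$ given $Z_j$ with its law given the value $E[Z_j|W_j]$ of $Z_j$. By (F3), each summand is at most $\frac\kappa2E\operatorname{Var}(Z_j|W_j)$.

By (F1), the variance in a cell is at most 1, and hence also at most the cell's length. By Chebyshev's inequality, the bounded cells have total length at most $2\sqrt M$. Thus $E\operatorname{Var}(Z_j|W_j)\le(2+2\sqrt M)/M\le4/\sqrt M$. It follows that $KL(p_J\|r_J)\le1/d$, and (6) gives

$$KL(p\|r)\le I_\tau+1.\tag{10}$$

Under $r$, the law of $(Z_a,Z_b)$ given $z_D$ depends only on the word $w=w_D$. Write $\bar R_{a|D}$ and $\bar R_{b|D}$ for its marginal distribution functions, and $c^r_w$ for its copula density. This density is positive and takes finitely many values.

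The **second step** chooses the marginals of $q$ and an encoding of words. Put

$$\theta_t=\tfrac13M^{1-t}\quad(1\le t\le\tau),\qquad\theta_{\tau+1}=1-1/d.$$

For $t\le\tau$, partition $[\frac13,\frac23]$ into intervals $K_w=[o(w),o(w)+\theta_t]$, indexed by the $M^{t-1}$ words $w$ of length $t-1$.

For small $\epsilon>0$, let $\psi$ be the continuous function that equals $(1+u)/3$ on $[\epsilon,1-\epsilon]$, is linear on the two remaining intervals, and fixes 0 and 1. Set $Q_j=\psi(U_j)$. Then $q_j\ge p_j/3$.

We construct the pair copulas so that, on the box $B_\epsilon=\{\epsilon\le U_j\le1-\epsilon\text{ for all }j\}$, every edge of tree $t\le\tau$ has arguments

$$Q_{a|D}=o(w_D)+\theta_t\bar R_{a|D},\qquad Q_{b|D}=o(w_D)+\theta_t\bar R_{b|D}.\tag{11}$$

For $t=1$ this holds by the choice of $\psi$.

The **third step** defines $c=c_{ab}$ for an edge of tree $t$, on the nine squares formed by the thirds of $[0,1]$.

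1. On each $K_w\times K_w$, put
$$c(u,v)=\frac{\theta_{t+1}}{\theta_t}\,c^r_w\Big(\frac{u-o(w)}{\theta_t},\frac{v-o(w)}{\theta_t}\Big).$$
Every horizontal or vertical section of this square has mass $\theta_{t+1}$. On the rest of $[\frac13,\frac23]^2$, put $c=1/d$.

2. A point $v\in K_w$ determines $z_b$ through $v=o(w)+\theta_t\bar R_{b|D}(z_b|w)$, and hence determines $w_b$. Give $c(\cdot,v)$ a constant value on each outer third, so that $\int_0^1c(u,v)\,du=1$. If $t=\tau$, take the two constants equal. If $t<\tau$, choose them so that
$$\int_0^{o(w)}c(u,v)\,du=o(w\,w_b).$$
Both constants are positive. Indeed, the value $1/d$ contributes mass at most $1/(3d)$ to the section. For $t<\tau$, both $o(w\,w_b)$ and $1-o(w\,w_b)-\theta_{t+1}$ are at least $1/3$. For $t=\tau$, the mass outside $K_w$ is $1/d$.

3. Do the same for $c(u,\cdot)$ with $u\in K_w$, using $o(w_a\,w)$.

4. The constants in items 2 and 3 are below 3. So each section through an outer value of $u$ has a positive mass deficit $\lambda(u)$, and each section through an outer value of $v$ has a positive deficit $\lambda'(v)$. Both deficits integrate to the total unassigned mass. On the four corners, put $c=\lambda(u)\lambda'(v)/\int\lambda$.

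The result is a copula density with finitely many values, all positive. It does not depend on $\epsilon$.

Suppose (11) holds in tree $t$. If $t<\tau$, then (2) and items 1–3 give (11) in tree $t+1$. For every $t\le\tau$, on $B_\epsilon$,

$$q_{b|D\cup a}=c(Q_{a|D},Q_{b|D})\,q_{b|D}=\theta_{t+1}\,r_{b|D\cup a}.$$

The **fourth step** evaluates the divergence. Multiplying the successive conditional densities gives $q=\delta r$ on $B_\epsilon$, where

$$\delta=\theta_1\cdots\theta_\tau\,(1-1/d)^{d-\tau},\qquad\log(1/\delta)\le1+\tau\log3+\tbinom\tau2\log M.$$

Outside $B_\epsilon$, the ratio $r/q$ is bounded above uniformly in $\epsilon$. Since $p(B_\epsilon)\to1$, (10) gives

$$\limsup_{\epsilon\to0}KL(p\|q)\le I_\tau+2+\tau\log3+\tbinom\tau2\log M.$$

Finally, $M\le(2\kappa d)^4$, and $2+\tau\log3\le2\tau\log(2\kappa d)$ for $\tau\ge2$. The right side is therefore at most $I_\tau+2\tau^2\log(2\kappa d)$. ∎

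## Appendix E. Independent Triples: Proof of Theorem 4.1

For a simplified vine $q$ on one triple $(x,z,y)$, define

$$\beta(z)=E_\pi\Big[TV\big(q_{y|X,z},\pi_{y|X,z}\big)+TV\big(q_{x|Y,z},\pi_{x|Y,z}\big)\,\Big|\,Z=z\Big],\qquad\bar\beta=E_\pi\beta(Z).$$

The **first step** shows that the average of $\bar\beta$ over the $n$ triple marginals of $q^{(n)}$ tends to zero.

Let $\rho\propto(q^{(n)})^\alpha p^{1-\alpha}$. For $\alpha>0$, direct substitution gives

$$\mathcal D_\alpha(q^{(n)})=\frac{KL(\rho\|q^{(n)})}{1-\alpha}+\frac{KL(\rho\|p)}{\alpha}.$$

For $\alpha=0$ we have $\rho=p$. In both cases, $KL(\rho\|q^{(n)})$ and $KL(\rho\|p)$ are $o(n)$.

Let $\rho^i$ and $q^i$ be the marginals on triple $i$. Since $p$ is a product, $\sum_iKL(\rho^i\|\pi)=o(n)$. Since $q^{(n)}$ is Markov of order two, the chain rule and convexity give

$$\sum_iKL\big(\rho^i\,\|\,\rho^i_{xz}\,q^i_{y|xz}\big)\le KL(\rho\|q^{(n)})=o(n).$$

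Moreover,

$$TV(\pi,\pi_{xz}\,q^i_{y|xz})\le2\,TV(\pi,\rho^i)+TV(\rho^i,\rho^i_{xz}\,q^i_{y|xz}).$$

By Pinsker's and Jensen's inequalities, the average of the left side tends to zero. Reading the chain in reverse handles $q^i_{x|yz}$. This proves the claim.

It now suffices to show that $TV(q_{xz},\pi_{xz})\to1$ along every sequence of trivariate simplified vines with $\bar\beta\to0$.

The **second step** shows that different values of $z$ must use nearly disjoint parts of the copula $c$ in the second tree. The map $(Q_{x|z},Q_{y|z})$ sends $q(\cdot,\cdot|z)$ to $c$. Let $\nu_z$ be the image of $\pi(\cdot,\cdot|z)$ under the same map. Write $\wedge$ for the pointwise minimum of densities and $|\cdot|$ for total mass.

Let $\Gamma$ be the Gibbs kernel of $c$, which resamples the first coordinate and then the second. Let $\Gamma_z$ be that of $\nu_z$. Since $\pi(x|y,z)\ge(1-\eta)\pi(x|z)$, the kernel $\Gamma_z$ dominates $(1-\eta)\nu_z$ from every starting point. For any measure $0\le\omega\le\nu_z$ and any $k\ge1$,

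$$\big\|\omega\Gamma_z^k-|\omega|\nu_z\big\|_1\le2\eta^k,\qquad\|\omega\Gamma^k-\omega\Gamma_z^k\|_1\le2k\beta(z).$$

The second bound follows by telescoping, because each half-step of $\Gamma_z$ preserves domination by $\nu_z$. Taking $\omega=\nu_z\wedge\nu_{z'}$ and applying both bounds at $z$ and at $z'$ gives

$$|\nu_z\wedge\nu_{z'}|\;\|\nu_z-\nu_{z'}\|_1\le2k\big(\beta(z)+\beta(z')\big)+4\eta^k.\tag{12}$$

Kendall's rank correlation is invariant under increasing maps of the coordinates, and equals $2\eta s(z)/9$ for $\nu_z$. It changes by at most twice the $L^1$ distance between densities. Hence $\|\nu_z-\nu_{z'}\|_1\ge\eta|s(z)-s(z')|/9$.

Take expectations in (12) over independent standard normal $Z,Z'$. Let $\bar\beta\to0$ and then $k\to\infty$. Since $s(Z)\ne s(Z')$ almost surely and overlaps are at most 1, we obtain

$$E|\nu_Z\wedge\nu_{Z'}|\to0.\tag{13}$$

The **third step** uses that $c$ has total mass one. Nonnegative numbers satisfy $\sum_ia_i\le\max_ia_i+\sum_{i<j}\min\{a_i,a_j\}$. Apply this pointwise to $c\wedge\nu_{Z_1},\dots,c\wedge\nu_{Z_k}$, with independent standard normal $Z_i$, and integrate:

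$$k\,E|c\wedge\nu_Z|\le1+\tbinom k2E|\nu_Z\wedge\nu_{Z'}|.$$

By (13), and because $k$ is arbitrary, $E|c\wedge\nu_Z|\to0$.

The quantity $|c\wedge\nu_z|$ is the overlap of $q(\cdot,\cdot|z)$ and $\pi(\cdot,\cdot|z)$. Factoring both into the law of $x$ and the law of $y$ given $x$ shows that

$$|q_{x|z}\wedge\pi_{x|z}|\le|c\wedge\nu_z|+\beta(z).$$

Thus $\zeta:=E_\pi|q_{x|Z}\wedge\pi_{x|Z}|\to0$. The set $A=\{(x,z):q(x|z)\le\sqrt\zeta\,\pi(x|z)\}$ satisfies $q_{xz}(A)\le\sqrt\zeta$ and $\pi_{xz}(A^c)\le\sqrt\zeta$. Therefore $TV(q_{xz},\pi_{xz})\ge1-2\sqrt\zeta\to1$. ∎
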